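\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{Online Learning with Switching Costs:\\ A Lower Bound from Alternating Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Cesa-Bianchi, Dekel and Shamir
that a bandit player who pays for switching can be forced to suffer
$\Omega(T^{2/3})$ regret, using losses of bounded range and bounded drift.
Our adversary draws a single $\pm1$ random walk whose steps are biased
in alternating directions. One action reads the walk at odd times and
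the other reads it at even times. The biases cancel unless the player
switches, and every realization of the walk is an admissible loss
sequence. The analysis needs only Bayes' rule and the orthogonality of
martingale increments. It holds for every $T$, improves the constant in
the regret bound, and replaces the drift bound $\sqrt{3\log(t)+16}$
by~$3$.
\end{abstract}

\section{Introduction}

The bandit problem with switching costs is a game of $T$ rounds between
a player and an adversary. Before play starts, the adversary fixes
real-valued functions $\ell_1,\dots,\ell_T$ on a finite action set
$\Acal$. On round $t$ the player, who may randomize, selects an action
$X_t$. He pays $\ell_t(X_t)$, and one more unit if he has changed his
action. Writing $x_{1:t}$ for $x_1\ldots x_t$, his loss is thus given by
\begin{equation}\label{eqn:switching}
f_1(x_1)=\ell_1(x_1),\qquad
f_t(x_{1:t})=\ell_t(x_t)+\Ind{x_t\neq x_{t-1}}\quad\text{for } t\ge2 .
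\end{equation}
Such functions $f_t$ are called \emph{oblivious with switching costs}.
More generally, loss functions have \emph{memory of size $m$} if each
$f_t$ depends only on the last $m+1$ actions. Under \emph{bandit
feedback}, the player is told only $f_t(X_{1:t})$ after round $t$. Under
\emph{full-information feedback}, he is told $f_t(X_{1:t-1},x)$ for every
$x\in\Acal$. In both cases he is judged by the (policy) regret
\[
R_T=\sum_{t=1}^T f_t(X_{1:t})-\min_{x\in\Acal}\sum_{t=1}^T f_t(x\ldots x).
\]

We work in the model of \cite{CDS13}, where the losses need not stay in
one fixed interval. They have \emph{range bounded by $C$} and \emph{drift
bounded by $D_t$} if, for all rounds and all action sequences,
\[
\bigl|f_t(x_{1:t})-f_t(x'_{1:t})\bigr|\le C
\qquad\text{and}\qquad
\bigl|f_t(x_{1:t})-f_{t+1}(x_{1:t},x_t)\bigr|\le D_t .
\]

\subsection{The Current State of the Art}

For bounded losses with switching costs, regret $\Ocal(\sqrt T)$ is
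attainable with full information \cite{KV05}, and regret $\Ocal(T^{2/3})$
is attainable with bandit feedback \cite{ADT12}. Cesa-Bianchi, Dekel and
Shamir \cite{CDS13} carried these rates over to drifting losses, up to
logarithmic factors. Their main theorem (Theorem~1 there) is the matching
bandit lower bound: with two actions, $C=2$ and
$D_t=\sqrt{3\log(t)+16}$, every player can be forced to have
$\E[R_T]\ge\frac1{40}T^{2/3}$.

In their proof, both actions follow one Gaussian random walk, and one of
them is shifted by $T^{-1/3}$ in a hidden direction. The analysis has two
parts. The first uses the chain rule for relative entropy and Pinsker's
inequality to show that finding the direction takes many switches. The
second is needed because Gaussian steps may violate the drift bound. It
introduces an auxiliary player with a capped number of switches, turns
the bound in expectation into a bound in probability by a reverse Markov
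inequality, and intersects the resulting event with the event that no
step is too large.

Dekel, Ding, Koren and Peres \cite{DDKP14} later proved an
$\Omega(T^{2/3}/\log T)$ bound for losses in $[0,1]$, by applying the
relative entropy argument to a clipped multi-scale Gaussian walk. Their
construction underlies subsequent lower bounds such as those of
\cite{FL18,Graphs26}. Recently, Gan \cite{Gan26} showed that for losses in
$[0,1]$ and a fixed number of actions the minimax rate is
$\Theta\bigl((T/\log T)^{2/3}\bigr)$. So the bound of \cite{CDS13}, which
has no logarithmic factor, is not a special case of any lower bound for
such losses.

\subsection{Our Contribution}

\begin{table}
\centering
\small
\begin{tabular}{|l||c|c|c|}
\hline
& \cite{CDS13} & \cite{DDKP14} & this paper\\
\hline\hline
loss process & Gaussian walk & multi-scale Gaussian walk & $\pm1$ walk\\
\hline
information bound & relative entropy, Pinsker & relative entropy, Pinsker & variance of the posterior\\
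\hline
inadmissible losses & capping, reverse Markov, tail bound & clipping, tail bound & never occur\\
\hline
\rule{0pt}{2.6ex}constraint & $D_t=\sqrt{3\log(t)+16}$ & $\ell_t\in[0,1]$ & $D_t=3$\\
\hline
\rule{0pt}{2.6ex}regret & $\frac1{40}T^{2/3}$ & $\Omega(T^{2/3}/\log T)$ & $\frac3{64}T^{2/3}$\\[2pt]
\hline
\end{tabular}
\caption{Lower bounds for two actions with switching costs and bandit
feedback, and the ingredients of their proofs.}
\label{tbl:proofs}
\end{table}

We reprove the main theorem of \cite{CDS13} in a slightly stronger form,
with one short lemma and one calculation (see Table~\ref{tbl:proofs}).
\begin{itemize}
\item We obtain the second action by shifting a walk \emph{in time},
  where earlier proofs shift it in value. A small shift in value has to
  be hidden by smooth noise, whereas a shift in time works with coin
  flips. The range and drift bounds then hold for every outcome, and the
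  second part of the original analysis disappears.
\item We replace the first part by the observation that the player's
  posterior moves only slightly at a switch, and not at all when he
  repeats an action. The resulting bound is linear in the number of
  switches, so the switching cost absorbs it directly.
\item The other lower bound of \cite{CDS13}, for bounded memory and full
  information, follows with constant drift by a known reduction.
\end{itemize}

Several ideas are borrowed. From \cite{CDS13} we take the overall plan of
hiding a gap of order $T^{-1/3}$ in a random walk, so that only switches
are informative. The exponent $2/3$ for a player who must pay to look at
a biased coin is familiar from partial monitoring \cite{CLS06}. The use
of the quadratic variation of a posterior martingale is classical in
repeated games with incomplete information \cite{AM95}, and the passage
to deterministic players is the easy direction of Yao's principle
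\cite{Yao77}. To the best of our knowledge, the alternating walk is new.
Our proofs do not invoke any result of these works.

\section{Lower Bounds}

As in \cite{CDS13}, we take $\Acal=\{1,2\}$. Larger action sets are
covered by making every further action a copy of action $2$, since moving
between copies reveals nothing new and only adds switching costs.

\subsection{$\Omega(T^{2/3})$ with Switching Costs and Bandit Feedback}

\begin{theorem}\label{thm:main}
Let $T\ge1$, and fix a possibly randomized player who receives bandit
feedback. Then some deterministic sequence $f_1,\dots,f_T$, oblivious with
switching costs, has range bounded by $C=2$ and drift bounded by $D_t=3$,
and forces $\E[R_T]\ge\frac3{64}T^{2/3}$.
\end{theorem}

Since $3<\sqrt{3\log(t)+16}$ and $\frac3{64}>\frac1{40}$, this contains
Theorem~1 of \cite{CDS13}. Here we define the adversary and explain the
idea. The complete proof is in Appendix~\ref{app:main}.

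Fix $\epsilon\in(0,1)$ and let $Z$ be a uniformly random sign. Given $Z$,
let $\xi_1,\dots,\xi_{2T}\in\{-1,1\}$ be independent, with
\[
\E[\xi_s\mid Z]=(-1)^s\epsilon Z .
\]
Let $W_n=\xi_1+\dots+\xi_n$, with $W_0=0$. The functions $\ell_t$ in
\eqref{eqn:switching} will be a realization of
\begin{equation}\label{eqn:walk}
L_t(1)=W_{2t-1},\qquad L_t(2)=W_{2t}.
\end{equation}
Given $Z$, the gap $L_t(2)-L_t(1)=\xi_{2t}$ has mean $\epsilon Z$, so $Z$
decides which action is better on average.

\begin{figure}
\[
\underbrace{\overset{-}{\xi_1}+\overset{+}{\xi_2}}_{X_1=2}\qquad
\underbrace{\overset{-}{\xi_3}+\overset{+}{\xi_4}}_{X_2=2}\qquad
\underbrace{\overset{-}{\xi_5}}_{\substack{X_3=1\\ \text{switch}}}\qquad
\underbrace{\overset{+}{\xi_6}+\overset{-}{\xi_7}}_{X_4=1}\qquad
\underbrace{\overset{+}{\xi_8}+\overset{-}{\xi_9}+\overset{+}{\xi_{10}}}_{\substack{X_5=2\\ \text{switch}}}\qquad
\underbrace{\overset{-}{\xi_{11}}+\overset{+}{\xi_{12}}}_{X_6=2}
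\]
\caption{The loss increments seen by a player who plays $2,2,1,1,2,2$.
The sign above each step is the direction of its bias when $Z=1$.
Reversing all the signs changes the law of an increment only at a switch.}
\label{fig:blocks}
\end{figure}

A player who repeats his action sees the walk advance by two steps. One
of them is biased upward and the other downward, so the law of their sum
does not depend on $Z$. A player who switches sees the walk advance by
one or three steps, which leaves a single step unpaired (see
Figure~\ref{fig:blocks}). In effect, he pays one unit for at most one
toss of a coin with bias $\epsilon$. Learning $Z$ takes about
$\epsilon^{-2}$ tosses, and not learning it costs about $\epsilon T$. The
two costs balance when $\epsilon$ is of order $T^{-1/3}$.

\subsection{$\Omega(T^{2/3})$ with Unit Memory and Full-Information Feedback}

\begin{theorem}\label{thm:full}
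Let $T\ge2$, and fix a possibly randomized player who receives
full-information feedback. Then some deterministic sequence of $T$ loss
functions with memory of size $1$ has range bounded by $C=2$ and drift
bounded by $D_t=4$, and forces $\E[R_T]\ge\frac3{64}(T-1)^{2/3}$.
\end{theorem}

This contains Theorem~2 of \cite{CDS13}, which has memory $2$, drift
$\sqrt{3\log(t)+18}$ and constant $\frac1{40}$. The proof, in
Appendix~\ref{app:full}, charges each loss one round late, so that full
information reveals no more than bandit feedback. This reduction is due
to \cite{CDS13}, and the version with memory $1$ is due to Feng and Loh
\cite{FL18}.

\section{Discussion}

We have shown that the $T^{2/3}$ lower bound for drifting losses has an
elementary proof, and that it holds even for integer losses with constant
drift. Only one property of the walk limits the player's information:
changing $Z$ exchanges the laws of two consecutive steps, and their sum
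is blind to this exchange. We did not optimize constants. For $T\ge2$,
taking $\epsilon=T^{-1/3}$ in \eqref{eqn:final} below gives the bound
$\frac14T^{2/3}-1$.

Like the Gaussian walk of \cite{CDS13}, our walk typically reaches
distance of order $\sqrt T$ from the origin, so it does not give the
results of \cite{DDKP14,Gan26} for losses in $[0,1]$. We leave open
whether a multi-scale version of the same cancellation would simplify
those proofs too.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Every realization of \eqref{eqn:walk} satisfies $|L_t(2)-L_t(1)|=1$ and
$|L_{t+1}(x)-L_t(x)|\le2$. After the switching cost is added, the range
is therefore bounded by $2$ and the drift by $3$.

It suffices to prove the regret bound for deterministic players, in
expectation over the walk. Averaging over a player's random bits then
gives the same bound for a randomized player, and one of the finitely
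many realizations of the walk gives him at least the average regret.

So fix a deterministic player. He knows his own switching costs, so his
feedback on round $t$ amounts to $L_t(X_t)$. Let $\Fcal_t$ be the
$\sigma$-algebra generated by $L_1(X_1),\dots,L_t(X_t)$, and let
\[
P_t=\Pr(Z=1\mid\Fcal_t),\qquad P_0=\tfrac12 .
\]
We set $X_0=2$ for notation only; no switching cost is charged on
round~$1$.

\begin{lemma}\label{lem:posterior}
For $t=1,\dots,T$, we have
$|P_t-P_{t-1}|\le\epsilon\,\Ind{X_t\neq X_{t-1}}$.
\end{lemma}

\begin{proof}
On round $s$ the player sees $W_{n_s}$, where $n_s=2s-2+X_s$. Fix a
possible history $h=(h_1,\dots,h_{t-1})$ of his observations. It
determines $X_1,\dots,X_t$, and hence the indices $0=n_0<n_1<\dots<n_t$.
With these indices fixed, $h$ occurs exactly when $W_{n_s}=h_s$ for all
$1\le s<t$, which is an event involving only the first $n_{t-1}$ steps.
So, given $Z$, conditioning on $h$ does not affect the law of the later
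steps. The new observation is equivalent to
\[
Y=W_{n_t}-W_{n_{t-1}},
\]
which is the sum of the next $2+X_t-X_{t-1}$ steps.

Suppose that $Y=y$ is observed. Let $a=\Pr(Y=y\mid h,Z=1)$ and
$b=\Pr(Y=y\mid h,Z=-1)$, and write $p=P_{t-1}$. Every sequence of steps is
possible under both values of $Z$, so $a,b>0$ and $0<p<1$. By Bayes' rule,
\begin{equation}\label{eqn:bayes}
|P_t-p|
=\left|\frac{pa}{pa+(1-p)b}-p\right|
=\frac{p(1-p)\,|a-b|}{pa+(1-p)b}
\le\frac{|a-b|}{a+b},
\end{equation}
where we used that $p$ and $1-p$ are both at least $p(1-p)$.

Changing the sign of $Z$ exchanges the laws of any two consecutive steps,
so it preserves the law of their sum. If $X_t=X_{t-1}$, then $Y$ is such
a sum. Hence $a=b$ and $P_t=p$.

If $X_t\ne X_{t-1}$, then $Y$ is one step plus a remainder, which is
either $0$ or the sum of the two following steps. Given $Z$, the remainder
is independent of the first step, and its probability mass function $q$
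does not depend on $Z$. Thus $a$ and $b$ are, in some order, the two
numbers
\[
\frac{1\pm\epsilon}2\,q(y-1)+\frac{1\mp\epsilon}2\,q(y+1).
\]
It follows that $|a-b|=\epsilon\,|q(y-1)-q(y+1)|\le\epsilon(a+b)$, and
\eqref{eqn:bayes} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=\sum_{t=2}^T\Ind{X_t\neq X_{t-1}}$ be the total switching cost. The
sequence $P_t$ is a martingale, so its increments are orthogonal. By
Lemma~\ref{lem:posterior}, for every $0\le t\le T$,
\[
\E\bigl[(P_t-\tfrac12)^2\bigr]
=\sum_{s=1}^t\E\bigl[(P_s-P_{s-1})^2\bigr]
\le\epsilon^2\bigl(1+\E[S]\bigr),
\]
where the $1$ accounts for the first round.

Let $x^*=1$ if $Z=1$, and $x^*=2$ otherwise. Since $\Fcal_{t-1}$
determines $X_t$, the probability $\Pr(X_t\neq x^*\mid\Fcal_{t-1})$ is
either $P_{t-1}$ or $1-P_{t-1}$. In both cases it is at least their
product, $\frac14-(P_{t-1}-\frac12)^2$. Therefore
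\begin{equation}\label{eqn:mistake}
\Pr(X_t\neq x^*)\ge\tfrac14-\epsilon^2\bigl(1+\E[S]\bigr).
\end{equation}

Next, $L_t(X_t)-L_t(x^*)=Z\xi_{2t}\,\Ind{X_t\ne x^*}$. The action $X_t$
is a function of $\xi_1,\dots,\xi_{2t-2}$, so it is independent of
$\xi_{2t}$ given $Z$. Also, $\E[Z\xi_{2t}\mid Z]=\epsilon$. The best fixed
action does at least as well as $x^*$, so \eqref{eqn:mistake} gives
\begin{equation}\label{eqn:final}
\E[R_T]
~\ge~\E[S]+\epsilon\sum_{t=1}^T\Pr(X_t\neq x^*)
~\ge~\frac{\epsilon T}4-\epsilon^3T+\bigl(1-\epsilon^3T\bigr)\E[S].
\end{equation}
Take $\epsilon=\frac14T^{-1/3}$. Then $\epsilon^3T=\frac1{64}$, the last
term is nonnegative, and
$\E[R_T]\ge\frac1{16}T^{2/3}-\frac1{64}\ge\frac3{64}T^{2/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:full}}\label{app:full}

Given $\ell_1,\dots,\ell_{T-1}$, define loss functions with memory of
size $1$ by
\[
g_1=0,\qquad
g_t(x_{1:t})=\ell_{t-1}(x_{t-1})+\Ind{x_t\ne x_{t-1}}
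\quad\text{for } 2\le t\le T .
\]
For $t\ge2$, the full-information feedback $g_t(X_{1:t-1},\cdot)$ can be
computed from $X_{t-1}$ and $\ell_{t-1}(X_{t-1})$. Hence a bandit player
in the game of \eqref{eqn:switching} with $T-1$ rounds can simulate the
given full-information player and copy his actions. Let
$\ell_1,\dots,\ell_{T-1}$ be the realization of \eqref{eqn:walk} that the
proof of Theorem~\ref{thm:main} provides against this bandit player. The
regret of the full-information player on $g_1,\dots,g_T$ is
\[
\sum_{t=1}^{T-1}\ell_t(X_t)+\sum_{t=2}^{T}\Ind{X_t\ne X_{t-1}}
-\min_{x\in\Acal}\sum_{t=1}^{T-1}\ell_t(x).
\]
This is the bandit player's regret plus $\Ind{X_T\ne X_{T-1}}$, so its
expectation is at least $\frac3{64}(T-1)^{2/3}$.

The range is bounded by $2$ because $|\ell_t(2)-\ell_t(1)|=1$. The drift
at $t=1$ is $|\ell_1(x_1)|\le2$. For $2\le t<T$, it is at most
$|\ell_t(x_t)-\ell_{t-1}(x_{t-1})|+1\le4$, because these two losses are at
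most three steps apart on the walk. \qed

\end{document}
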